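\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\dist}{{\rm dist}}

\title{Optimal Complexity Bounds for Path-Reversible MCMC on Product Targets via Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roberts and Rosenthal showed that, on product targets in $d$ dimensions, the Random-Walk Metropolis (RWM) and Metropolis-Adjusted Langevin (MALA) algorithms bring any one coordinate close to stationarity in $O(d)$ and $O(d^{1/3})$ iterations, on average over the starting state. We determine how far such bounds can be improved by changing the algorithm. Suppose that each iteration sees $k$ derivatives of the log-density at the current state and at $m$ further points, receives $b$ bits of arbitrary other information (such as an accept/reject decision), and is reversible jointly with the points it consults. For fixed $k,m$ and large $d/b$, the best worst-case complexity over smooth strongly log-concave products, whose factors may differ, has order $(d/b)^{1/p}$, where $p=2k+1+2m\lceil k/2\rceil$. Thus the exponents $1$ and $1/3$ are optimal for the information used, and one extra gradient per iteration gives exactly $1/5$. For accept-reject algorithms with $k\ge1$ we also find the sharp constant in the high-accuracy regime, under a mean-square bound on the $p$-th derivative. It is determined by a quadrature rule of Gauss--Lobatto type.
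\end{abstract}

\section{Introduction}

Diffusion limits tell us how many iterations a given Markov chain Monte Carlo (MCMC) algorithm needs. Complexity theory also asks how many iterations the best algorithm would need, given the same information about the problem. This paper answers the second question for a broad class of reversible algorithms on smooth product targets.

Our starting point is Roberts and Rosenthal (2014). They turned the diffusion limits of Roberts et al.\ (1997) and Roberts and Rosenthal (1998) into one-coordinate complexity bounds, of order $d$ for RWM and $d^{1/3}$ for MALA. Smaller scaling exponents have since been obtained by using more information in each iteration. Durmus et al.\ (2017) reached $1/5$ using third derivatives. Dobson et al.\ (2026) reached arbitrarily small exponents using gradients and high-order integrators. Vogrinc et al.\ (2022) kept the exponent $1/3$, and optimised the constant in the expected squared jump distance over locally-balanced proposals.

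Lower bounds, meanwhile, have mostly concerned proposals of a prescribed form. Kamatani (2014) showed that changing the increment distribution of RWM cannot beat order $d$ on a Gaussian target. Chewi et al.\ (2020), Lee et al.\ (2021) and Wu et al.\ (2021) proved lower bounds for MALA itself, with order $d^{1/2}$ arising when only two derivatives are controlled. Pozza and Zanella (2024) showed that using many Gaussian random-walk candidates per iteration gains at most a polylogarithmic factor on well-conditioned log-concave targets, and left gradient-based candidates open. These results do not exclude a different use of the same evaluations which would do much better.

In this paper we fix the information available to an iteration, and optimise over all memoryless algorithms which use it and are reversible along their path of evaluations. We find the optimal worst-case order on smooth strongly log-concave products (Theorem~\ref{order}). For accept-reject algorithms using at least one derivative, we also find the optimal constant (Theorem~\ref{constant}). Both are attained by an explicit algorithm. The reason is that a reversible move from $x$ to $y$ has to predict $\log\pi(y)-\log\pi(x)$ from derivatives at finitely many points, and this is a quadrature problem. These lower bounds use products of unequal factors. For equal factors, we show that the exponents $1$ and $1/3$ remain optimal among coordinatewise proposals, while a proposal which pools information across coordinates removes the dimension dependence altogether (Theorem~\ref{iid}).

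\section{Assumptions and Main Results}

Fix integers $k,m\ge0$, and put
\[
s=\lceil k/2\rceil,\qquad p=2k+1+2ms .
\]
For $M\ge2$, let $\mathcal G(M)$ be the set of smooth $g:\R\to\R$ with
\[
g''\le-1,\qquad |g'(0)|\le M,\qquad |g^{(j)}|\le M\quad(2\le j\le p+3).
\]
Let $\mathcal P_d(M)$ be the set of densities $\pi(x)=\prod_{i=1}^d h_i(x_i)$ with $h_i\propto e^{g_i}$ and $g_i\in\mathcal G(M)$. With constants depending only on $M$,
\begin{equation}\label{tails}
c\,e^{-M|x|-Mx^2/2}\le h_i(x)\le C\,e^{M|x|-x^2/2}.
\end{equation}
For $B>0$, let $\mathcal P_d(M,B)$ be the subclass on which $d^{-1}\sum_i\int(g_i^{(p)})^2h_i\le B^2$.

We measure convergence as Roberts and Rosenthal (2014) do. Let $\|\mu\|_{KR}$ be the supremum of $|\mu(f)|$ over all $1$-Lipschitz $f:\R\to[-1,1]$. For a Markov chain $\{X_n\}$ with stationary density $\pi$, set
\[
\dist(n)=\max_{i\le d}\ \E_{X_0\sim\pi}\big\|\mathcal L_{X_0}(X_{n,i})-h_i\big\|_{KR},
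\qquad
\tau(\epsilon)=\min\{n:\dist(n)\le\epsilon\}.
\]
Here $\mathcal L_{X_0}$ conditions on the whole vector $X_0$. As they observed, convexity and stationarity make such averaged distances non-increasing in $n$.

We next describe the algorithms. An iteration \emph{of type $(k,m,b)$} starts from a state $x$, a fresh random seed, and the derivatives of $\log\pi$ of orders $1,\dots,k$ at $x$. It may then do the following, adaptively and in any order:
\begin{itemize}
\item request the same derivatives at up to $m$ further points of $\R^d$;
\item ask up to $b$ yes/no questions, whose answers may be arbitrary measurable functions of $\pi$, $x$ and the seed.
\end{itemize}
Finally it outputs a state $y$. Its choices are measurable functions of $x$, the seed and the answers so far. They are defined for all conceivable answers, and do not otherwise depend on $\pi$. Values of $\pi$ enter through the questions.

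Let $S$ be the set of further points requested. The algorithm is \emph{path-reversible} if, for every $\pi\in\mathcal P_d(M)$, an iteration from $X\sim\pi$ to $Y$ satisfies
\begin{equation}\label{rev}
\mathcal L(X,Y,S)=\mathcal L(Y,X,S).
\end{equation}
For $m=0$ this is ordinary reversibility. For $m\ge1$ it is stronger: a move and its reversal must consult the same points. An \emph{accept-reject} algorithm is one of type $(k,m,1)$ which first makes its requests and chooses a proposal, and then uses its one question to decide between that proposal and $x$.

\begin{theorem}\label{order}
For every $k,m\ge0$ and $M\ge2$ there are $c,C,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0)$ there is $D<\infty$ such that
\[
c\,(d/b)^{1/p}\log(1/\epsilon)\ \le\ \inf\ \sup_{\pi\in\mathcal P_d(M)}\tau(\epsilon)\ \le\ C\,(d/b)^{1/p}\log(1/\epsilon)
\]
whenever $b\ge1$ and $d/b\ge D$. The infimum is over all path-reversible algorithms of type $(k,m,b)$.
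\end{theorem}

To state the constant, let $\Phi$ be the standard normal distribution function, and define
\begin{equation}\label{kappa}
\kappa=\frac1{(p-1)!}\min_\Pi\int_0^1t^k(1-t)^k\,\Pi(t)^{2s}\,dt,
\qquad
\gamma=\max_{u>0}\ 2u^{2/p}\,\Phi(-u/2),
\end{equation}
where $\Pi$ ranges over the monic real polynomials of degree $m$.

\begin{theorem}\label{constant}
Let $k\ge1$, $m\ge0$ and $B>0$, and put $K_*=2(\kappa B)^{2/p}/\gamma$.

{\rm(a)} There is a path-reversible accept-reject algorithm of type $(k,m,1)$ such that, for every $M\ge2$ and $\epsilon\in(0,1)$, and all sufficiently large $d$,
\[
\sup_{\pi\in\mathcal P_d(M,B)}\tau(\epsilon)\le K_*\,d^{1/p}\log(2/\epsilon)+1 .
\]

{\rm(b)} For every $K<K_*$ there are $M<\infty$ and $c>0$ such that, for every $\epsilon\in(0,c)$ and all sufficiently large $d$, every path-reversible accept-reject algorithm of type $(k,m,1)$ has
\[
\sup_{\pi\in\mathcal P_d(M,B)}\tau(\epsilon)\ge K\,d^{1/p}\log(c/\epsilon).
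\]
\end{theorem}

The lower bounds pass to any larger class of targets, whereas the upper bounds use the product form. We make no claim about unadjusted, non-reversible or adaptive algorithms, or about $k$ or $m$ growing with $d$.

\section{Application to MCMC}

RWM has type $(0,0,1)$, so $p=1$. MALA has type $(1,0,1)$, so $p=3$; the gradient at the proposed point is needed only to answer the accept/reject question. Theorem~\ref{order} therefore says that no reversible algorithm with the same information has a smaller worst-case exponent than those of Roberts and Rosenthal (2014). This includes non-Gaussian proposals and proposals with dependent coordinates.

Hamiltonian Monte Carlo with full momentum refreshment and $m+1$ leapfrog steps is path-reversible of type $(1,m,1)$, since the reversed trajectory passes through the same points. The best exponent for this type is $1/(2m+3)$, and $\kappa$ is the error constant of the Gauss--Lobatto rule with $m+2$ nodes. For $m=0$ this is the trapezium rule, with $\kappa=1/12$. For $m=1$ it is Simpson's rule, with $\kappa=1/2880$. In particular, two gradient evaluations per iteration, one of them in the accept/reject test, give the exponent $1/5$.

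With $m=0$ the best exponent is $1/(2k+1)$. So second derivatives already give $1/5$, and the third derivatives used by Durmus et al.\ (2017) give $1/7$. The maximiser in the definition of $\gamma$ has $2\Phi(-u/2)\approx0.574,\ 0.704,\ 0.773$ for $p=3,5,7$. These are the familiar optimal acceptance rates (see Dobson et al., 2026, Table~1). Here they arise from optimising over algorithms as well as step sizes.

Next consider a multiproposal algorithm. It generates $N$ candidates from $x$ and $\nabla\log\pi(x)$, with any joint law, and selects one of them or stays put by any rule which makes the chain reversible. The selection can be encoded in $b=\lceil\log_2(N+1)\rceil$ bits. Hence, for large $d/b$, it needs at least order $(d/\log(N+1))^{1/3}$ iterations on some target in $\mathcal P_d(2)$. The proof also bounds its spectral gap on that target by $C(\log(N+1)/d)^{1/3}$. This gives a worst-case answer to the question of Pozza and Zanella (2024) about gradient-based candidates.

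Finally, we return to targets $h^{\otimes d}$ with equal factors. Call an accept-reject algorithm of type $(k,0,1)$ \emph{coordinatewise} if its proposed coordinates are independent, with $y_i$ drawn from a common kernel
\[
q\big(x_i,g_i'(x_i),\dots,g_i^{(k)}(x_i);\,dy_i\big).
\]
The kernel may depend on $d$. RWM and MALA are of this form for every step size.

\begin{theorem}\label{iid}
Let $m=0$ and $M\ge2$.

{\rm(a)} For each $k\ge0$ there are $c,\epsilon_0>0$ and $D<\infty$ with the following property. For $d\ge D$, every reversible coordinatewise algorithm has a target $h^{\otimes d}\in\mathcal P_d(M)$ on which $\tau(\epsilon)\ge c\,d^{1/(2k+1)}\log(1/\epsilon)$ for all $\epsilon<\epsilon_0$. The factor $h$ may depend on $d$.

{\rm(b)} There is a reversible accept-reject algorithm of type $(1,0,1)$ such that, for each $\epsilon\in(0,1)$ and all sufficiently large $d$, we have $\tau(\epsilon)\le\log_2(1/\epsilon)+3$ on every target $h^{\otimes d}\in\mathcal P_d(M)$.
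\end{theorem}

Part (b) shows why Theorems~\ref{order} and~\ref{constant} must allow unequal factors. When the factors are equal, a single gradient reveals $(\log h)'$ at $d$ different points.

\section{Proof of the Upper Bounds}

We first need a quadrature rule. Rules with multiple nodes go back to Tur\'an (1950), and the following argument is the classical one.

\begin{lemma}\label{quad}
Let $k\ge1$. There are $0<t_1<\dots<t_m<1$ such that, for $\sigma\in(0,1]$, $a\in\R$ and $g\in\mathcal G(M)$,
\begin{gather}
g(a+\sigma)-g(a)-Q^-(a)-Q^+(a)=(-1)^k\kappa\,\sigma^pg^{(p)}(a)+O(\sigma^{p+1}),\label{qerr}\\
Q^\pm(a)=\tfrac12\sigma g'(a)+O(\sigma^2).\label{qhalf}
\end{gather}
Here $Q^-(a)$ is a linear combination of $g',\dots,g^{(k)}$ at $a$ and at the points $a+\sigma t_j$, and $Q^+(a)$ is one at $a+\sigma$ and at the points $a+\sigma t_j$. Their coefficients depend only on $k,m,\sigma$. The implied constants depend only on $k,m,M$.
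\end{lemma}

\begin{proof}
Put $w(t)=t^k(1-t)^k$. The integral in \eqref{kappa} is strictly convex and coercive in $\Pi$. So it has a unique minimiser, which satisfies $\int_0^1w\,\Pi^{2s-1}F=0$ for all polynomials $F$ of degree less than $m$. This forces $\Pi$ to change sign $m$ times in $(0,1)$. Let the $t_j$ be its roots. By uniqueness they are symmetric about $1/2$.

Let $Q(u)$ be the integral over $[0,1]$ of the Hermite interpolant of $u$ with multiplicity $k$ at $0$ and $1$, and multiplicity $2s-1\le k$ at each $t_j$. A polynomial of degree at most $p-2$ differs from its interpolant by $w\,\Pi^{2s-1}F$ with $\deg F<m$, so $Q$ integrates it exactly. The polynomial $w\,\Pi^{2s}$ has degree $p-1$, leading coefficient $(-1)^k$ and interpolant zero. Hence, by Taylor's theorem,
\[
\int_0^1u-Q(u)=(-1)^k\kappa\,u^{(p-1)}(0)+O\Big(\sup_{[0,1]}|u^{(p)}|\Big).
\]
Apply this to $u(t)=\sigma g'(a+\sigma t)$. Let $Q^-$ consist of the terms of $Q(u)$ at $t=0$ and half of each interior term, and let $Q^+$ be the rest. This gives \eqref{qerr}. The weights on the values of $u$ sum to $1$ and are equal at the two endpoints, while the terms involving derivatives of $u$ are $O(\sigma^2)$. This gives \eqref{qhalf}.
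\end{proof}

For $k=0$ we use no nodes and put $Q^\pm=0$. Then $p=\kappa=1$, and \eqref{qerr} still holds.

We can now define the algorithm. Fix $\ell>0$ and let $\sigma=\ell d^{-1/(2p)}$. Write $[u]$ for $u$ truncated to the interval $[-\sqrt\sigma,\sqrt\sigma]$, and $Q_i^\pm$ for the rule applied to $g_i$. From the state $x$:
\begin{enumerate}
\item Independently for each $i$, let $a_i$ be $x_i$ or $x_i-\sigma$ with equal probability. Request the derivatives at the $m$ points $a+\sigma t_j(1,\dots,1)$.
\item Put $H_i=Q_i^-(a_i)$ if $x_i=a_i$, and $H_i=-Q_i^+(a_i)$ otherwise. Independently, with probability $\exp([H_i]-\sqrt\sigma)$, let $y_i$ be the other endpoint of $[a_i,a_i+\sigma]$. Otherwise let $y_i=x_i$.
\item Accept $y$ with probability $\min\{1,\exp\sum_i\rho_i\}$, where $z=y-x$ and
\[
\rho_i=\frac{z_i}{\sigma}\Big(g_i(a_i+\sigma)-g_i(a_i)-[Q_i^-(a_i)]-[Q_i^+(a_i)]\Big).
\]
\end{enumerate}
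The use of increments $\pm\sigma$, with a small probability of holding each coordinate, comes from Vogrinc et al.\ (2022). For $k=1$ and $m=0$ our proposal is a close relative of theirs.

This algorithm is path-reversible. Indeed, in stationarity and given $a$, the state is distributed on the finite set $a+\{0,\sigma\}^d$ in proportion to $\pi$. Steps 2 and 3 form a Metropolis--Hastings update on that set, and $S$ is a function of $a$.

Let $P$ be its transition operator, and put
\[
v=\frac{\kappa^2\ell^{2p}}d\sum_j\int(g_j^{(p)})^2h_j,\qquad A=2\Phi(-\sqrt v/2),\qquad\delta=A\sigma^2 .
\]
By \eqref{tails}, $v$ is bounded, so $A$ is bounded away from zero. Let $G_if=\frac12(f''+g_i'f')$. In the rest of this section, limits are as $d\to\infty$, uniformly in $\pi\in\mathcal P_d(M)$ and $i\le d$. The next lemma follows the generator method of Roberts et al.\ (1997).

\begin{lemma}\label{gen}
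Regard $f:\R\to\R$ as a function of $x_i$. Then $\|Pf-f-\delta G_if\|_{L^1(\pi)}=o(\sigma^2)$, uniformly over bounded subsets of $C_b^3(\R)$.
\end{lemma}

\begin{proof}
Write $O_*(\cdot)$ for a bound which holds up to a fixed polynomial in the modulus of the coordinate concerned. By \eqref{tails}, such polynomials have uniformly bounded moments.

We have $|Q_j^\pm(a)|\le C\sigma(1+|a|)$ and $|u-[u]|\le|u|^{2p+1}\sigma^{-p}$. So \eqref{qerr}, and the fact that $p$ is odd, give
\[
\rho_j=(-1)^k\kappa\,z_j^p\,g_j^{(p)}(x_j)+O_*(\sigma^{p+1}),\qquad|\rho_j|\le C\sigma(1+|x_j|).
\]
Given $x_j$, each of the values $z_j=\pm\sigma$ has probability $\frac12+O(\sqrt\sigma)$. Hence
\[
\E(\rho_j\mid x_j)=O_*(\sigma^{p+1/2}),\qquad
\E(\rho_j^2\mid x_j)=\kappa^2\sigma^{2p}g_j^{(p)}(x_j)^2+O_*(\sigma^{2p+1/2}).
\]
Since $e^{\rho_j}$ is a Hastings ratio, $\E e^{\rho_j}=1$ in stationarity. So $\E\rho_j=-\frac12\E\rho_j^2+O(\sigma^{3p})$.

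Let $W=\sum_{j\ne i}\rho_j$, and recall that $d\sigma^{2p}=\ell^{2p}$. By Chebyshev's inequality, the conditional mean and variance of $W$ given $x$ differ from $-v/2$ and $v$ by $o(1)$ in probability. The sum of the conditional third absolute moments also tends to zero. Put $A_x(w)=\E(1\wedge e^{W+w}\mid x)$. The function $1\wedge e^u$ is bounded and Lipschitz, with mean $A$ under $N(-v/2,v)$. So Lyapunov's central limit theorem (or Chebyshev's inequality, along sequences with $v\to0$) gives $A_x(0)-A\to0$ in probability, and hence in $L^2(\pi)$. Moreover,
\begin{equation}\label{Pf}
Pf-f=\E\big[(f(x_i+z_i)-f(x_i))\,A_x(\rho_i)\mid x\big].
\end{equation}

If $k\ge1$, then $A_x(\rho_i)=A_x(0)+O_*(\sigma^3)$. By \eqref{qhalf}, the values $z_i=\pm\sigma$ have probabilities $\frac12e^{-\sqrt\sigma}\big(1\pm\frac12\sigma g_i'(x_i)+O_*(\sigma^2)\big)$. Expanding $f$ in \eqref{Pf} gives the claim.

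If $k=0$, these two values have equal probability, and $\rho_i=z_ig_i'(x_i)+O(\sigma^2)$. Also $v\ge\ell^2$, because $\int(g_j')^2h_j=-\int g_j''h_j\ge1$. So the conditional law of $W$ approaches $N(-v/2,v)$ in Kolmogorov distance, in probability. The function $e^u1_{u<0}$ has bounded variation. Hence the almost-everywhere derivative $A_x'(w)=\E(e^{W+w}1_{W+w<0}\mid x)$ approaches its Gaussian counterpart uniformly in $w$. That counterpart is Lipschitz in $w$ and equals $A/2$ at $0$. Thus $A_x(\rho_i)=A_x(0)+\frac12Az_ig_i'(x_i)+o(\sigma)$ in $L^1$, and \eqref{Pf} again gives the claim.
\end{proof}

\begin{proposition}\label{upper}
For fixed $\epsilon\in(0,1)$ and all sufficiently large $d$, this algorithm has $\tau(\epsilon)\le\lceil2\delta^{-1}\log(2/\epsilon)\rceil$ for every $\pi\in\mathcal P_d(M)$.
\end{proposition}

\begin{proof}
Let $n$ be the stated bound, so that $n=O(\sigma^{-2})$. Let $U_t$ be the semigroup of the diffusion with generator $G_i$, and fix $f\in C_b^3$. The derivatives of $g_i$ of orders $2,3,4$ are bounded. So differentiating the diffusion in its starting point shows that $U_tf$ is bounded in $C_b^3$, uniformly for $t\le n\delta$.

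For such $u=U_tf$, the function $G_iu$ has derivative $O(1+|x|)$. Therefore
\[
U_\delta u-u-\delta G_iu=\int_0^\delta(U_r-I)G_iu\,dr=o(\delta)\quad\hbox{in }L^1(h_i).
\]
Since $P$ is a contraction of $L^1(\pi)$, Lemma~\ref{gen} now gives
\[
\|P^nf-U_{n\delta}f\|_{L^1(\pi)}\le\sum_{j<n}\|(P-U_\delta)U_{j\delta}f\|_{L^1(\pi)}=o(1).
\]

On any compact interval, the test functions for $\|\cdot\|_{KR}$ can be approximated to any accuracy by finitely many functions in $C_b^3$ bounded by $1$. By stationarity and \eqref{tails}, the expected mass which either process puts outside a large interval is uniformly small. So the expected $KR$ distance between $\mathcal L_{X_0}(X_{n,i})$ and $U_{n\delta}(X_{0,i},\cdot)$ is $o(1)$.

Finally, since $g_i''\le-1$, two copies of the diffusion driven by the same Brownian motion contract by a factor $e^{-t/2}$, and $h_i$ has variance at most $1$. Hence $\dist(n)\le\sqrt2\,e^{-n\delta/2}+o(1)\le\epsilon/\sqrt2+o(1)$.
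\end{proof}

For Theorem~\ref{constant}(a), choose $\ell$ so that $u=\kappa B\ell^p$ attains the maximum in \eqref{kappa}. On $\mathcal P_d(M,B)$ we then have $v\le u^2$, so $\delta\ge\gamma(\kappa B)^{-2/p}d^{-1/p}$, and Proposition~\ref{upper} gives the result.

For the upper bound in Theorem~\ref{order}, divide the coordinates into $b$ blocks of size $\lfloor d/b\rfloor$ or $\lceil d/b\rceil$. Run the algorithm with $\ell=1$ independently on each block, using one question per block. On a product target the blocks can share the $m$ requests. Given $a$, the update is a tensor product of reversible kernels, so \eqref{rev} holds. Now apply Proposition~\ref{upper} to each block.

\section{Proof of the Lower Bounds}\label{lower}

We choose the target at random, and show that reversibility limits the part of $\log\pi(Y)-\log\pi(X)$ which the derivatives leave undetermined. Randomly perturbed targets were used by Vogrinc and Kendall (2019), and oscillating perturbations by Chewi et al.\ (2020), against particular algorithms. Test functions which vanish at the nodes, and Gaussian conditioning on adaptive linear information, are standard in information-based complexity (Traub et al., 1988).

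Fix $L\ge1$, and put $f(x)=\max(-L,\min(x,L))$ and $\zeta(x,y)=|f(y)-f(x)|$. For an iteration from $X\sim\pi$ to $Y$, write $\zeta_i=\zeta(X_i,Y_i)$. We first note that it suffices to find one coordinate which moves slowly.

\begin{lemma}\label{jump}
Suppose that the chain is reversible, and that some $i$ has ${\rm Var}_{h_i}(f)\ge v_0$ and $\E\zeta_i^2\le J<2v_0$. Then the spectral gap is at most $J/(2v_0)$, and
\[
\tau(\epsilon)+1\ \ge\ \frac{\log\big(v_0/(L^2\epsilon)\big)}{-\log\big(1-J/(2v_0)\big)} .
\]
\end{lemma}

\begin{proof}
The lag-one correlation of $f(X_{n,i})$ is at least $1-J/(2v_0)$, which gives the first claim. For even $n$, the spectral theorem and Jensen's inequality give
\[
v_0\big(1-J/(2v_0)\big)^n\le{\rm Cov}\big(f(X_{0,i}),f(X_{n,i})\big)\le L^2\,\dist(n).
\]
The last step uses $|f|\le L$ and the fact that $f/L$ is a $KR$ test function. Take $n$ to be whichever of $\tau(\epsilon)$ and $\tau(\epsilon)+1$ is even.
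\end{proof}

We next define the targets. Let $\varphi=\arctan$. Given $\eta\in(0,\frac12]$, $\alpha>0$, $\beta\ge0$ and $\omega\ge1$, put
\begin{gather*}
\psi(x)=\big(\alpha\varphi(x),\,\alpha\varphi(x)^2,\dots,\alpha\varphi(x)^p,\ \beta\omega^{-p}\cos\omega x,\ \beta\omega^{-p}\sin\omega x\big),\\
g_\theta(x)=-\tfrac12(1+\eta)x^2+\theta\cdot\psi(x),\qquad h_\theta\propto e^{g_\theta},\qquad\theta\in\R^{p+2}.
\end{gather*}
For $x,y\in\R$ and a set $w$ of at most $m$ real numbers, let
\[
E(x,y,w)=\big\{e\in\R^{p+2}:\ e\cdot\psi^{(j)}(t)=0\ \hbox{ for }1\le j\le k,\ t\in\{x,y\}\cup w\big\}.
\]
These are the directions in $\theta$ which the derivatives at those points do not detect. Let $\Delta(x,y,w)$ be the length of the orthogonal projection of $\psi(y)-\psi(x)$ onto $E(x,y,w)$.

\begin{lemma}\label{hidden}
{\rm(i)} There is $c_1>0$, depending only on $k,m,\alpha,L$, such that $\Delta(x,y,w)\ge c_1\zeta(x,y)^p$ for all $x,y,w$.

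{\rm(ii)} Let $k\ge1$ and $\beta>0$. For each sufficiently large $\omega$ there is $c_2>0$ such that, for all $x,y,w$,
\[
\Delta(x,y,w)\ge\min\big\{(1-\eta)\kappa\beta\,\zeta(x,y)^p,\ c_2\big\}.
\]
\end{lemma}

\begin{proof}
We may assume that $x<y$ and $w=\{w_1,\dots,w_m\}$, since adding points can only decrease $\Delta$. Let $F$ be the polynomial of degree $p$ with $F(0)=0$ and
\[
F'(u)=(u-\varphi(x))^k\,(\varphi(y)-u)^k\prod_{j=1}^m(u-\varphi(w_j))^{2s}.
\]
Its coefficients are bounded, so $F\circ\varphi=e\cdot\psi$ for a vector $e$ with $|e|\le C/\alpha$. Since $2s\ge k$, this vector lies in $E(x,y,w)$. By \eqref{kappa} and rescaling,
\begin{equation}\label{crude}
\Delta\ \ge\ \frac\alpha C\int_{\varphi(x)}^{\varphi(y)}F'(u)\,du\ \ge\ c\,\alpha\,(\varphi(y)-\varphi(x))^p .
\end{equation}
As $\varphi(y)-\varphi(x)\ge\zeta(x,y)/(1+L^2)$, this proves (i).

For (ii), let $I=[-L-1,L+1]$. For $x_0\in I$, the first $p$ components of $\psi'(x_0),\dots,\psi^{(p)}(x_0)$ form an invertible matrix. This is because $\varphi'\ne0$, and a polynomial of degree at most $p$ without constant term is determined by its first $p$ derivatives at one point. The inverse is bounded on $I$ and does not involve $\omega$.

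Take a unit vector $e$, supported on the last two components, with $e\cdot\psi^{(p)}(x_0)=\beta$. Then $e\cdot\psi^{(j)}(x_0)=O(1/\omega)$ for $1\le j<p$. An adjustment of size $O(1/\omega)$ to its first $p$ components gives a vector $e_0$ with
\[
e_0\cdot\psi^{(j)}(x_0)=0\quad(1\le j<p),\qquad e_0\cdot\psi^{(p)}(x_0)=\beta .
\]
Fix $\omega$ so large that $1/|e_0|>1-\eta$ for every $x_0\in I$.

We claim that there is $\delta_0\in(0,1)$ such that $\Delta\ge(1-\eta)\kappa\beta(y-x)^p$ whenever $x,y\in I$ and $y-x\le\delta_0$. Otherwise, there is a sequence of counterexamples with $x,y\to x_0\in I$, along which each $w_j$ converges in $[-\infty,\infty]$.

Suppose that some $w_j$ has a limit other than $x_0$. Then its factor in $F'$ is eventually bounded below on the range of integration. The first inequality in \eqref{crude}, together with \eqref{kappa} for $m-1$, gives $\Delta\ge c(y-x)^{p-2s}$. Since $s\ge1$, this is a contradiction.

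So all the nodes tend to $x_0$. List them as $n_1,\dots,n_{p-1}$, with $x$ and $y$ each repeated $k$ times and each $w_j$ repeated $2s$ times. For $1\le j<p$, the divided differences $\psi'[n_1,\dots,n_j]$ converge to the linearly independent vectors $\psi^{(j)}(x_0)/(j-1)!$. Hence the projection $e_1$ of $e_0$ onto the orthogonal complement of these divided differences converges to $e_0$. The Hermite interpolant of $e_1\cdot\psi'$ at the nodes is zero. Thus $e_1\in E(x,y,w)$, and the interpolation remainder formula gives
\[
e_1\cdot\psi'(t)=\frac{\beta+o(1)}{(p-1)!}\prod_{j=1}^{p-1}(t-n_j),\qquad\hbox{uniformly for }t\in[x,y].
\]
The product has constant sign on $[x,y]$. Integrating and using \eqref{kappa}, we get $\Delta\ge(\beta+o(1))\kappa(y-x)^p/|e_0|$. This is again a contradiction, so the claim holds.

Now suppose that $\zeta(x,y)>0$. If $y-x\le\delta_0$, then $x,y\in I$ and $\zeta(x,y)\le y-x$, so the claim applies. Otherwise $[x,y]\cap I$ has length at least $\delta_0$, and \eqref{crude} gives $\Delta\ge c_2$.
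\end{proof}

We now randomise the target. Fix $R\ge1$, and assume that
\[
\chi:=4R\sup_x|\psi(x)|\le1 .
\]
Let the pairs $(\theta_i,X_i)$, $i\le d$, be independent, each with density proportional to
\begin{equation}\label{prior}
1_{|\theta|\le R}\ \exp\big(-\tfrac12|\theta|^2+g_\theta(x)\big).
\end{equation}
Given $\Theta=(\theta_1,\dots,\theta_d)$, the vector $X$ has density $\pi_\Theta=\prod_ih_{\theta_i}$. Run one iteration from $X$ with this target, obtaining $Y$ and $S$.

Let $S_i$ be the set of $i$-th coordinates of the points of $S$. Write the projection of $\psi(Y_i)-\psi(X_i)$ onto $E_i=E(X_i,Y_i,S_i)$ as $\Delta_ie_i$, where $\Delta_i=\Delta(X_i,Y_i,S_i)$ and $e_i$ is a unit vector. If $\Delta_i=0$, take $e_i=0$. Put
\[
\xi_i=\theta_i\cdot e_i,\qquad\theta_i^\perp=\theta_i-\xi_ie_i,\qquad r_i=(R^2-|\theta_i^\perp|^2)^{1/2},\qquad u_i=e_i\cdot\psi(X_i).
\]
Both $u_i$ and $u_i+\Delta_i=e_i\cdot\psi(Y_i)$ lie in $[-1,1]$. Define
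\[
\Lambda_r(u)=\log\int_{-r}^re^{u\xi-\xi^2/2}\,d\xi,\qquad\lambda(r)=\inf_{r'\ge r,\ |u|\le1}\Lambda_{r'}''(u).
\]
Since $\Lambda_r''(u)$ is the variance of $N(u,1)$ conditioned on $[-r,r]$, we have $\lambda(r)\ge c\min(1,r^2)$, and $\lambda(r)\to1$ as $r\to\infty$. Finally, let
\[
T=\sum_i\Big(\Delta_i\xi_i-\Lambda_{r_i}(u_i+\Delta_i)+\Lambda_{r_i}(u_i)\Big),\qquad V=\sum_i\lambda(r_i)\,\Delta_i^2 .
\]
These are functions of $(\Theta,X,Y,S)$. Exchanging $X$ and $Y$ preserves $\Delta_i$ and $r_i$, and replaces $(\xi_i,u_i)$ by $(-\xi_i,-u_i-\Delta_i)$. Since $\Lambda_r$ is even,
\begin{equation}\label{swap}
\hbox{exchanging $X$ and $Y$ preserves $V$ and changes the sign of $T$.}
\end{equation}
On the other hand, if no questions are asked, then $T$ is rarely positive when $V$ is large:

\begin{lemma}\label{blind}
For any iteration of type $(k,m,0)$, reversible or not, $\E(e^{T/2}\mid V)\le e^{-V/8}$. On the event $V>0$, also
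\[
\Prob(T\ge0\mid V)\le\Phi\big(-e^{-\chi}\sqrt V/2\big)+\chi/\sqrt V .
\]
\end{lemma}

\begin{proof}
First consider the reference law under which the $\theta_i$ are independent standard normal vectors, independent of $X\sim N(0,I_d/(1+\eta))$. Add a final request at $Y$. Given $X$, the seed and the earlier answers, the next requested point is determined, and its answer consists of specified linear functionals of the separate $\theta_i$. By induction, given $X$, the seed and all the answers, the projection of each $\theta_i$ onto $E_i^\perp$ is known, and the projections onto the spaces $E_i$ are independent standard normal.

Let $\mathcal F$ be generated by this information and all the $\theta_i^\perp$. Then $\Delta_i,u_i,r_i$ and $V$ are $\mathcal F$-measurable. Under the reference law and given $\mathcal F$, the $\xi_i$ with $\Delta_i>0$ are independent $N(0,1)$.

The law \eqref{prior} has density proportional to $\prod_i1_{|\theta_i|\le R}\,e^{\theta_i\cdot\psi(X_i)}$ with respect to the reference law. So under \eqref{prior}, given $\mathcal F$, these $\xi_i$ are independent with densities $\exp(u_i\xi-\xi^2/2-\Lambda_{r_i}(u_i))$ on $[-r_i,r_i]$. Therefore
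\[
\log\E(e^{T/2}\mid\mathcal F)=\sum_i\Big(\Lambda_{r_i}(u_i+\tfrac12\Delta_i)-\tfrac12\Lambda_{r_i}(u_i)-\tfrac12\Lambda_{r_i}(u_i+\Delta_i)\Big)\le-V/8 .
\]

Next, the conditional variance of $T$ is $V'=\sum_i\Lambda_{r_i}''(u_i)\Delta_i^2\ge V$. Since $\Lambda_r'''$ is a third central moment, $|\Lambda_r'''|\le2R\,\Lambda_r''$ for $r\le R$. Also $2R\Delta_i\le\chi$. So Taylor's theorem gives $\E(T\mid\mathcal F)\le-e^{-\chi}V'/2$. The centred summands of $T$ are bounded by $\chi$. The Berry--Esseen inequality, with constant $1$, thus gives
\[
\Prob(T\ge0\mid\mathcal F)\le\Phi\big(-e^{-\chi}\sqrt{V'}/2\big)+\chi/\sqrt{V'} .
\]
The right side decreases in $V'$, which completes the proof.
\end{proof}

We now bring in reversibility. The way we remove the questions is similar to the comparison in Theorem~1 of Pozza and Zanella (2024). Define
\[
\Gamma(\chi)=\sup_{u>0}\ 2u^{2/p}\min\big\{e^{-u^2/8},\ \Phi(-e^{-\chi}u/2)+\chi/u\big\}.
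\]
This is non-decreasing in $\chi$, and $\Gamma(\chi)\to\gamma$ as $\chi\to0$. Indeed, the first term in the minimum controls small and large $u$, and the second converges to $\Phi(-u/2)\le e^{-u^2/8}$ uniformly on compact subsets of $(0,\infty)$.

\begin{proposition}\label{budget}
Suppose that $g_\theta\in\mathcal G(M)$ whenever $|\theta|\le R$. Then every path-reversible algorithm of type $(k,m,b)$, with $b\ge1$, has $\E V\le12b$. If it is an accept-reject algorithm, then also $\E V^{1/p}\le\Gamma(\chi)$.
\end{proposition}

\begin{proof}
By \eqref{rev} and \eqref{swap}, for every function $F\ge0$,
\begin{equation}\label{half}
\E F(V)\le2\,\E\big[F(V)1_{T\ge0}\big].
\end{equation}
Supplying a fixed string in $\{0,1\}^b$ in place of the answers to the questions gives an iteration of type $(k,m,0)$. For each value of $\Theta$, $X$ and the seed, the true iteration agrees with at least one of these $2^b$ iterations. For each of them, Lemma~\ref{blind} gives $\E[e^{V/8}1_{T\ge0}]\le1$. So \eqref{half} gives $\E e^{V/8}\le2^{b+1}$. By Jensen's inequality, $\E V\le8(b+1)\log2\le12b$.

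An accept-reject iteration either has $Y=X$, and hence $V=0$, or agrees with the iteration which always accepts. The latter has type $(k,m,0)$. So \eqref{half} with $F(V)=V^{1/p}$, and both bounds of Lemma~\ref{blind}, give the second claim.
\end{proof}

To finish, call the coordinate $i$ \emph{good} if $|\theta_i|\le R/2$. Then $r_i\ge R/2$, so
\begin{equation}\label{good}
\sum_{i\ {\rm good}}\Delta_i^2\le V/\lambda(R/2).
\end{equation}
Let $q_0>0$ be the probability that a given coordinate is good; it does not depend on $d$. Since $|\theta\cdot\psi|\le\chi/4$, deleting the term $\theta\cdot\psi$ changes the normalised densities $h_\theta$ and \eqref{prior} by factors within $e^{\pm\chi/2}$. In particular, for $|\theta|\le R$,
\[
{\rm Var}_{h_\theta}(f)\ \ge\ v_0:=e^{-\chi/2}\,{\rm Var}_{N(0,1/(1+\eta))}(f).
\]

\begin{proof}[Proof of the lower bound in Theorem~\ref{order}]
Take $L=1$, $R=2$, $\eta=\frac12$ and $\beta=0$. Choose $\alpha$ so small that $\chi\le1$ and $g_\theta\in\mathcal G(2)$ for $|\theta|\le2$. By H\"older's inequality, Lemma~\ref{hidden}(i), \eqref{good} and Proposition~\ref{budget},
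\[
\E\sum_{i\ {\rm good}}\zeta_i^2\ \le\ C\,d^{1-1/p}\,\E V^{1/p}\ \le\ C'd\,(b/d)^{1/p}.
\]
The expected number of good coordinates is $q_0d$. So there are $\Theta$ and $i$ with $\E(\zeta_i^2\mid\Theta)\le(C'/q_0)(b/d)^{1/p}$. Lemma~\ref{jump} then gives the result for $\epsilon<v_0^2$ and large $d/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{constant}(b)]
Let $\eta$ be small, and take $L=R=1/\eta$ and $\beta=(1-\eta)B$. Since $p\ge3$, we can choose $\alpha$ small and then $\omega$ large so that Lemma~\ref{hidden}(ii) applies and
\[
\chi\le\eta,\qquad R\sup|\psi''|\le\eta,\qquad\sup|\psi^{(p)}|\le(1-\eta/2)B .
\]
Then there is $M$ such that $g_\theta\in\mathcal G(M)$ for all $|\theta|\le R$. None of these choices depends on $d$.

A standard normal vector conditioned on a centred ball has variance at most $1$ in each direction. Hence
\[
\E\int(g_{\theta_1}^{(p)})^2h_{\theta_1}=\E\big(\theta_1\cdot\psi^{(p)}(X_1)\big)^2\le e^{\eta/2}(1-\eta/2)^2B^2<B^2 .
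\]
By the law of large numbers, the event $\Omega=\{\pi_\Theta\in\mathcal P_d(M,B)\}$ has probability tending to $1$.

By \eqref{good}, at most $CV$ good coordinates have $\Delta_i\ge c_2$, and each has $\zeta_i\le2L$. For the other good coordinates, use Lemma~\ref{hidden}(ii) and H\"older's inequality. With Proposition~\ref{budget}, this gives
\[
\E\sum_{i\ {\rm good}}\zeta_i^2\le J_\eta\,d^{1-1/p}+O(1),\qquad
J_\eta=\frac{\Gamma(\eta)}{\lambda(R/2)^{1/p}\,\big((1-\eta)^2\kappa B\big)^{2/p}} .
\]
The expectation of $1_\Omega$ times the number of good coordinates is $(q_0-o(1))d$. So there are $\Theta\in\Omega$ and $i$ with $\E(\zeta_i^2\mid\Theta)\le(J_\eta/q_0+o(1))\,d^{-1/p}$. The error terms are uniform over algorithms. By Lemma~\ref{jump}, for fixed $\epsilon<v_0/L^2$ this target has
\[
\tau(\epsilon)\ge\big(2v_0q_0/J_\eta-o(1)\big)\,d^{1/p}\log\big(v_0/(L^2\epsilon)\big).
\]
As $\eta\to0$, each of $v_0$, $q_0$ and $\lambda(R/2)$ tends to $1$, and $\Gamma(\eta)\to\gamma$. Hence $2v_0q_0/J_\eta\to K_*$. Choose $\eta$ so that this ratio exceeds $K$, and take $c=v_0/L^2$.
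\end{proof}

\section{Proof of Theorem~\ref{iid}}

For part (a), we apply Lemma~\ref{blind} in dimension one, and then use the fact that Hellinger affinities multiply over products.

\begin{proof}[Proof of part (a)]
Let $d\ge2$. Take $L,\eta,\alpha,\beta$ as in the proof of the lower bound in Theorem~\ref{order}. For $|\theta|\le2$, let $\mu_\theta$ be the joint law of $x\sim h_\theta$ and its proposal $y$, and let $\mu_\theta^*$ be the law of $(y,x)$. Let $\nu_\theta$ be the measure whose density is the geometric mean of their densities, with respect to any dominating measure. Write its total mass as $1-H(\theta)$, and put $N(\theta)=d\,\nu_\theta(\zeta^{2p})\le4^pd$.

Consider the chain with target $h_\theta^{\otimes d}$. Off the diagonal, the stationary law of one transition is symmetric and is at most $\mu_\theta^{\otimes d}$. It is therefore at most $\nu_\theta^{\otimes d}$. So the mean $J(\theta)$ of $\zeta_1^2$ satisfies
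\begin{equation}\label{tensor}
J(\theta)\le\nu_\theta(\zeta^2)\,(1-H(\theta))^{d-1}\le(N(\theta)/d)^{1/p}\,e^{-dH(\theta)/2}.
\end{equation}

Let $\varrho$ be the law of $\theta$ in \eqref{prior} for radius $2$. For radius $R\in[1,2]$, the law of $\theta$ is $\varrho$ conditioned on $|\theta|\le R$. Define $T$ and $V$ as in Section~\ref{lower}, with this radius, in dimension one. The arithmetic-geometric mean inequality gives $\nu_\theta\le\frac12(e^{T/2}\mu_\theta+e^{-T/2}\mu_\theta^*)$. So by \eqref{swap},
\[
1-H(\theta)+\nu_\theta(V)/8\ \le\ \nu_\theta(e^{V/8})\ \le\ \mu_\theta(e^{T/2+V/8}).
\]
By Lemma~\ref{blind}, applied to the proposal, the right side has $\varrho$-average at most $1$ over $|\theta|\le R$.

If $1\le R'<R$ and $|\theta|\le R'$, then $r_1^2\ge R-R'$. So $V\ge c(R-R')\zeta^{2p}$ by Lemma~\ref{hidden}(i). Writing $I(R)=\int_{|\theta|\le R}N(\theta)\,\varrho({\rm d}\theta)$, we conclude that
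\begin{equation}\label{radii}
(R-R')\,I(R')\le C\,d\int_{|\theta|\le R}H(\theta)\,\varrho({\rm d}\theta).
\end{equation}

Suppose that $J(\theta)\ge Kd^{-1/p}$ for all $|\theta|\le2$, where $K\ge1$. Then \eqref{tensor} gives $N\ge K^p$ and $dH\le2\log N\le2\sqrt N$. Put $R_j=2-2^{-j}$. By \eqref{radii} and the Cauchy--Schwarz inequality, $I(R_j)\le C\,2^jI(R_{j+1})^{1/2}$. Since $I$ is bounded for each fixed $d$, iteration gives
\[
K^p\varrho(|\theta|\le1)\ \le\ I(1)\ \le\ \prod_{j\ge0}(C\,2^j)^{2^{-j}}<\infty .
\]
Thus $K$ is bounded independently of $d$ and of the algorithm. So some $\theta$ has $J(\theta)\le C'd^{-1/p}$, and Lemma~\ref{jump} gives the result.
\end{proof}

For part (b), we learn $h$ from half of the coordinates while updating the other half.

\begin{proof}[Proof of part (b)]
Let $L=\log\log d$. Freeze a uniformly random set of $\lfloor d/2\rfloor$ coordinates. Let $\hat g'$ be the piecewise linear interpolant of the frozen pairs $(x_j,\partial_j\log\pi(x))$, extended by constants and with ties resolved by index. Let $\hat g$ be a primitive. For each unfrozen $i$ with $|x_i|\le L$, independently propose $y_i$ from the density proportional to $e^{\hat g}$ on $[-L,L]$. Leave the other coordinates unchanged, and apply the Metropolis--Hastings test given the frozen set. On any product target, the move changes neither $\hat g$ nor the set of coordinates being updated. So the algorithm is reversible, and it has type $(1,0,1)$.

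Now let all the factors equal $h\propto e^g$, and let $x\sim\pi$. By \eqref{tails}, $h\ge d^{-o(1)}$ on $[-L-1,L+1]$. So with probability tending to $1$, every subinterval of length $d^{-3/4}$ contains a frozen point. Since $|g'''|\le M$, we then have $|\hat g'-g'|\le Md^{-3/2}$ on $[-L,L]$.

Let $\tilde P$ be the kernel which uses $g$ in place of $\hat g$. It preserves $\pi$ and always accepts. On the event above, our proposal density is within a factor $\exp(\pm2LMd^{-1/2})$ of that of $\tilde P$, and our acceptance probability is at least $\exp(-2LMd^{-1/2})$. So the total variation distance between the two kernels has $\pi$-average $o(1)$. By stationarity, the same holds for their $n$-th powers, for each fixed $n$.

Under $\tilde P$, a coordinate in $[-L,L]$ is redrawn from $h$ conditioned on that interval with probability at least $\frac12$ per iteration. Also $h([-L,L])\to1$. Hence $\dist(n)\le2^{1-n}+o(1)$, uniformly in $h$. Take $n=\lceil\log_2(4/\epsilon)\rceil$.
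\end{proof}

\section*{References}
\frenchspacing
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

S.~Chewi, C.~Lu, K.~Ahn, X.~Cheng, T.~Le Gouic, and P.~Rigollet (2020), Optimal dimension dependence of the Metropolis-Adjusted Langevin Algorithm. arXiv:2012.12810.

P.~Dobson, J.M.~Sanz-Serna, and K.C.~Zygalakis (2026), Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

A.~Durmus, G.O.~Roberts, G.~Vilmart, and K.C.~Zygalakis (2017), Fast Langevin based algorithm for MCMC in high dimensions. Ann. Appl. Prob. {\bf 27}, 2195--2237.

K.~Kamatani (2014), Rate optimality of Random walk Metropolis algorithm in high-dimension with heavy-tailed target distribution. arXiv:1406.5392.

Y.T.~Lee, R.~Shen, and K.~Tian (2021), Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

F.~Pozza and G.~Zanella (2024), On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

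G.O.~Roberts, A.~Gelman, and W.R.~Gilks (1997), Weak convergence and optimal scaling of random walk Metropolis algorithms. Ann. Appl. Prob. {\bf 7}, 110--120.

G.O.~Roberts and J.S.~Rosenthal (1998), Optimal scaling of discrete approximations to Langevin diffusions. J. Roy. Stat. Soc. B {\bf 60}, 255--268.

G.O.~Roberts and J.S.~Rosenthal (2014), Complexity bounds for MCMC via diffusion limits. arXiv:1411.0712.

J.F.~Traub, G.W.~Wasilkowski, and H.~Wo\'zniakowski (1988), Information-Based Complexity. Academic Press.

P.~Tur\'an (1950), On the theory of the mechanical quadrature. Acta Sci. Math. (Szeged) {\bf 12}, 30--37.

J.~Vogrinc and W.S.~Kendall (2019), Counterexamples for optimal scaling of Metropolis-Hastings chains with rough target densities. arXiv:1910.09485.

J.~Vogrinc, S.~Livingstone, and G.~Zanella (2022), Optimal design of the Barker proposal and other locally-balanced Metropolis-Hastings algorithms. arXiv:2201.01123.

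K.~Wu, S.~Schmidler, and Y.~Chen (2021), Minimax mixing time of the Metropolis-Adjusted Langevin Algorithm for log-concave sampling. arXiv:2109.13055.

\end{document}
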